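# The Price of a Compositional Curriculum: Misspecification, Interaction, and State Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajaraman et al. (2026) showed that $2^{O(\sqrt{\log T}\log\log T)}$ queries for intermediate states suffice to learn to simulate $T$ steps of a semiautomaton, provided that the model class contains the true transition function. They asked whether a statistical or computational barrier prevents a polylogarithmic bound. We strengthen their theorem and answer this question.

(i) We remove realizability. If some model in the class reproduces the chain of thought on all but an $\mathrm{opt}$ fraction of instances, an oracle-efficient learner reaches error $C\cdot\mathrm{opt}+\varepsilon$, for any fixed $C>2$, with only a $2^{O(\sqrt{\log T})}$ overhead in samples and queries.

(ii) We determine the tradeoff between interaction and supervision. With $r$ rounds of queries, the optimal query complexity is $T^{\Theta(1/\log r)}$, for $r$ from a constant up to $2^{\sqrt{\log T}}$.

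(iii) We determine the role of the state space $S$. For Natarajan dimension $d$, the optimal query complexity is $d\log|S|$ up to a $(\log\log|S|)^2$ factor, for $|S|$ from $\max\{T,d^2\}$ up to $2^{2^{\sqrt{2\log T}}}$. In contrast, efficient learners that access the class only through next-token prediction need $2^{\Omega(\sqrt{\log T})}$ queries even when $|S|=\mathrm{poly}(T)$.

## 1 Introduction

Supervising every step of a long chain of thought is expensive. Supervising only the answer can make learning statistically and computationally hard (Joshi et al., 2025). Rajaraman et al. (2026) studied an intermediate option, in which the learner chooses the states that it wants labeled. Their algorithm, AutoLearn, cuts long instances into short ones, boosts models on the short instances, and composes these models. Its sample and query complexity are subpolynomial in the length $T$.

That guarantee assumes that a single model in the class explains every step of every instance. The assumption matters, because a curriculum concentrates on rare failures, and under misspecification these may be steps that no model explains. The guarantee also leaves open whether its dependence on $T$, or its long sequence of adaptive stages, is necessary. We therefore ask:

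> *How much supervision and interaction does a compositional curriculum need, and do its savings survive when the model class is wrong?*

### 1.1 Contributions

**Section 3: A more efficient curriculum that tolerates misspecification.** We give an algorithm, PoolLearn, whose error is within a constant factor of the best chain-of-thought error in the class. The factor does not depend on $T$. Under the original assumptions, the algorithm improves the dependence of AutoLearn on $T$, and its intermediate-state queries are an additive cost that is only logarithmic in $1/\varepsilon$.

**Section 4: Matching lower bounds.** One construction gives lower bounds in terms of rounds, state size, and oracle access. They hold for randomized, improper, computationally unbounded learners that know the instance distribution and may query from arbitrary start states.

### 1.2 Organization

Section 2 defines the setting and summarizes the results. Sections 3 and 4 give the algorithm and the formal statements. Section 5 explains the ideas, and Section 6 lists what remains open. The proofs are in the appendices.

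## 2 Problem Setting and Overview of Results

### 2.1 Preliminaries: Semiautomata and Interactive Supervision

Let $S$ be a state space and $\Sigma$ an alphabet, both countable. An *instance* of length $t$ is $x=(s_0,w_{1:t})\in S\times\Sigma^t$. A transition function $\pi:S\times\Sigma\to S$ generates states $s_i=\pi(s_{i-1},w_i)$. We write $\pi_t(x)=s_t$ and $\pi_{1:t}(x)=(s_1,\dots,s_t)$. Throughout, $\log$ has base two, $T\ge2$, and $\varepsilon,\delta\in(0,1/2]$.

**Problem (iSFT; Rajaraman et al., 2026).** There is an unknown transition function $\pi^\star$ and a distribution $\rho$ over instances of length $T$. The learner draws $n_{\rm sample}$ instances from $\rho$ and makes $n_{\rm query}$ queries. A query is any instance $x$, of any length $t$, and its answer is $\pi^\star_t(x)$. The learner outputs $f:S\times\Sigma^T\to S$, whose *error* is $\Pr_{x\sim\rho}[f(x)\ne\pi^\star_T(x)]$.

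A *round* is a batch of queries submitted together. For a model class $\Pi$, the problem is *realizable* if $\pi^\star\in\Pi$. In general we put
$$\mathrm{opt}=\inf_{\pi\in\Pi}\ \Pr_{x\sim\rho}\big[\pi_{1:T}(x)\ne\pi^\star_{1:T}(x)\big].$$

We use two training primitives. Neither keeps memory between calls.

- A *weak learner* Base takes $n_{\rm weak}(\delta')$ i.i.d. transitions from any distribution, labeled by any member of $\Pi$. With probability at least $1-\delta'$, it returns a transition function of error at most $1/4$. As in the earlier work, $\mathrm{comp}(\Pi)$ is a number with $n_{\rm weak}(\delta')\le\mathrm{comp}(\Pi)\log(1/\delta')$ for $\delta'\le1/2$.
- A *next-token prediction oracle* NTP is a fixed map that sends a list of labeled transitions to a member of $\Pi$ with the fewest mistakes on that list.

The *graph dimension* $d_G$ of $\Pi$ is the VC dimension of the family of sets $\{((s,w),s'):\pi(s,w)=s'\}$, $\pi\in\Pi$. The Natarajan dimension $d_N$ satisfies $d_N\le d_G=O(d_N\log|S|)$. On $O((d_G+\log(1/\delta'))/\gamma^2)$ i.i.d. examples, NTP has error within $\gamma$ of the best in $\Pi$ with probability at least $1-\delta'$. See Daniely et al. (2015) for both facts. In particular, one may take $\mathrm{comp}(\Pi)=O(d_G)$. Dimension parameters in our bounds are taken to be at least one.

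### 2.2 Overview of Results

The main theorem of Rajaraman et al. (2026, Section 3.3 and Appendix C) concerns the realizable case. It reaches error $\varepsilon$ with probability $1-\delta$ using
$$n_{\rm sample},\,n_{\rm query}\le 2^{O(\sqrt{\log T}\log\log T)}\cdot\frac{\mathrm{comp}(\Pi)\log^2(1/\varepsilon)\log(1/\delta)}{\varepsilon}.\tag{1}$$

**Main result (informal; see Theorem 1).** *For every fixed $C>2$ and every $\pi^\star$, a learner using NTP reaches error $C\cdot\mathrm{opt}+\varepsilon$ with $2^{O(\sqrt{\log T})}d_G/\varepsilon$ samples and queries, up to factors polylogarithmic in $1/\varepsilon$ and $1/\delta$. In the realizable case, any weak learner can replace NTP.*

For realizable problems with constant dimension, accuracy and confidence, we obtain the following worst-case query complexities.

| Setting | Query complexity |
|---|---|
| Arbitrary state space, $r$ rounds, $r_0\le r\le2^{\sqrt{\log T}}$ | $T^{\Theta(1/\log r)}$ |
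| Arbitrary state space, unlimited rounds | $2^{\Theta(\sqrt{\log T})}$ |
| $\log T\le\log\lvert S\rvert\le2^{\sqrt{2\log T}}$ | $\widetilde\Theta(\log\lvert S\rvert)$ |
| Polynomially many states, class accessed only through a polynomial NTP budget | $2^{\Theta(\sqrt{\log T})}$ |

Here $r_0$ is an absolute constant. In the last row, the polynomial bounding $|S|$ may depend on the budget.

## 3 A Compositional Curriculum without Realizability

### 3.1 Overview of PoolLearn

The algorithm draws one *pool* of $n$ instances. A *block* is a segment of a pool instance together with its true start state. Its label is its true end state, and its *owner* is the index of that pool instance. Every subroutine receives an explicit distribution over finitely many labeled blocks, so it can compute errors and condition on events without making queries.

There are two modes. *Plain mode* is for realizable problems and uses Base. *Robust mode* uses NTP and may *discard* owners. A block is *live* if its owner has not been discarded. For a model $f$ returned by a subroutine, define
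$$\mathrm{err}_\mu(f)=\mu\{x:\ x\text{ is live and }f\text{ mislabels }x\},$$
where liveness is evaluated when $f$ is returned. If a conditioning or reweighting leaves no mass, we keep the original distribution.

**Parameters.** Fix a depth $H$ and a constant $\gamma\in(0,1/10]$. Put
$$L=\lceil T^{1/H}\rceil,\qquad\eta=\frac1{20L},\qquad k(\lambda)=\Big\lceil\frac{\ln(1/\lambda)}{2\gamma^2}\Big\rceil,\qquad B_h=3^hk(\eta),$$
$$\mathsf N(B,b,\lambda)=\Big\lceil\frac2{\gamma\lambda}\Big(b+Bn_0\ln\frac{12TB}{\gamma\lambda}\Big)\Big\rceil.$$
In plain mode, $\gamma=1/10$, $n_0=\max\{1,n_{\rm weak}(1/12)\}$ and $b=0$. In robust mode, $b=n$, and $n_0=O(d_G/\gamma^2)$ is large enough that NTP has excess error at most $\gamma$ with probability at least $1/2$.

**Step$(\mu)$**, for blocks of length one. In plain mode, return Base applied to $n_0$ draws from $\mu$. In robust mode, repeat the following.

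1. Let $\mu'$ be $\mu$ conditioned on live blocks. Let $f$ be NTP applied to $n_0$ draws from $\mu'$.
2. If $\mathrm{err}_{\mu'}(f)\le\frac12-\gamma$, return $f$.
3. Otherwise draw a fresh block from $\mu'$ and discard its owner.

**Boost$(\mathcal A,\mu,\lambda)$.** Let $\omega=(1+2\gamma)/(1-2\gamma)$. For $j=1,\dots,k(\lambda)$, compute $f_j=\mathcal A(\mu_j)$, where
$$\mu_j(x)\propto\mu(x)\,\mathbf 1[x\text{ is live}]\;\omega^{|\{i<j:\ f_i\text{ mislabels }x\}|}.$$
Return the plurality vote of the $f_j$, with a fixed rule for ties.

**Learn$_h(\mu)$**, for blocks of length at most $L^h$. If $h=0$, return Boost(Step, $\mu,\eta$). Otherwise:

1. Draw $n_h=\mathsf N(B_h,b,\eta/4)$ blocks independently from $\mu$.
2. Cut each into at most $L$ consecutive pieces of length $L^{h-1}$, the last possibly shorter. Label all boundaries in one round of prefix queries. Let $\nu$ be uniform on the list of pieces.
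3. Compute $f_1=\text{Learn}_{h-1}(\nu)$. Let $E$ be the set of live pieces that $f_1$ mislabels.
4. Compute $f_2=\text{Learn}_{h-1}(\frac12\nu+\frac12\nu(\cdot\mid E))$. Let $D$ be the set of live pieces on which $f_1\ne f_2$.
5. Compute $f_3=\text{Learn}_{h-1}(\nu(\cdot\mid D))$.
6. Return the model that cuts its input in the same way and applies the plurality of $f_1,f_2,f_3$ to each piece in turn. Each predicted end state is the next start state.

**PoolLearn.** Put $\lambda_0=\varepsilon/20$, $B=k(\lambda_0)B_H$ and $J=\lceil(2/\gamma)\ln(3/\delta)\rceil$.

1. Draw $n=\mathsf N(B,0,\lambda_0)+\lceil\ln(3J/\delta)/(\gamma\lambda_0)\rceil$ instances from $\rho$ and query their terminal states. Let $\widehat\rho$ be uniform on this pool.
2. Run $J$ independent copies of Boost(Learn$_H$, $\widehat\rho,\lambda_0$) in parallel. Each copy starts with all owners live.
3. Return the output with the fewest mistakes on the whole pool.

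### 3.2 Main Result: Subpolynomial Supervision with Constant Error Amplification

**Theorem 1 (Main guarantee for PoolLearn).** *Let $1\le H\le2\log T$ be an integer. PoolLearn uses $O(3^H\log(1/\varepsilon))$ rounds and*
$$n_{\rm sample}=O\left(\frac{3^Hn_0\log T\,\log(1/\varepsilon)\log(T/\varepsilon)+\log(1/\delta)}{\varepsilon}\right).$$

*(a) Misspecified case. For every $C>2$ there is a choice of $\gamma$ for which the following holds for all $\pi^\star$ and $\rho$. Robust mode has error at most $C\cdot\mathrm{opt}+\varepsilon$ with probability at least $1-\delta$. Here $n_0=O(d_G)$, and*
$$n_{\rm query}=O\big(3^HT^{2/H}\,n_{\rm sample}\log(1/\varepsilon)\log(1/\delta)\big).$$

*(b) Realizable case. With any weak learner, plain mode has error at most $\varepsilon$ with probability at least $1-\delta$. Here $n_0=O(\mathrm{comp}(\Pi))$, and*
$$n_{\rm query}\le n_{\rm sample}+O\big(3^HT^{2/H}\,n_0\log^2T\,\log(1/\varepsilon)\log(1/\delta)\big).$$

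*The constants are absolute in plain mode and depend only on $C$ in robust mode. The numbers of training calls and of evaluations of trained transition functions are polynomial in $T,n_0,1/\varepsilon$ and $\log(1/\delta)$.*

The proof is in Appendix B.

### 3.3 Comparison with AutoLearn

Take $H=\lceil\sqrt{2\log T/\log3}\,\rceil$. Part (a) gives the informal result of Section 2.2. Under the assumptions of (1), part (b) gives
$$n_{\rm sample}=O\left(\frac{2^{1.79\sqrt{\log T}}\,\mathrm{comp}(\Pi)\log^2(1/\varepsilon)+\log(1/\delta)}{\varepsilon}\right),$$
$$n_{\rm query}\le n_{\rm sample}+O\Big(2^{3.57\sqrt{\log T}}\,\mathrm{comp}(\Pi)\log(1/\varepsilon)\log(1/\delta)\Big).$$

Another useful choice is $H=\lceil\log\log T\rceil$, for $T\ge4$. The numbers of samples and rounds are then *polylogarithmic* in $T$, while the query overhead is still subpolynomial, namely $T^{O(1/\log\log T)}$.

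## 4 Lower Bounds: Interaction, State Size, and Oracle Access

### 4.1 Main Result: A Hard Family with a One-Letter Alphabet

All problems in this section are realizable. A learner *fails* if, for some target and some $\rho$, its error exceeds $1/2$ with probability greater than $1/2$. Learners are given $\rho$ explicitly and have unlimited computation.

**Theorem 2 (Lower bounds).** *Let $m\ge2$ and $q\ge1$ be integers, and suppose that $T\ge(256mq)^m\,2^{m^2/2}$. The following hold with $|\Sigma|=1$.*

*(a) There is a class with $d_G\le1$ and $\log|S|=O(qm^22^m)$ on which every learner using at most $2^{m-2}$ rounds of at most $q$ queries fails.*

*(b) For every $d\ge1$, there is a class with $d_G\le d$ and $\log|S|\le\log d+O(m^22^m)$ on which every learner making at most $d\,2^{m-6}$ queries fails.*

*(c) For all $d,M\ge1$, there is a state space of size $O(dMT^4)$ with the following property. Consider a learner that accesses the class only through NTP, submits at most $M$ examples to it in total, and makes at most $d\,2^{m-6}$ queries. This learner fails for some class with $d_G\le d$ and $|\Pi|\le T^d$, and some NTP oracle for that class.*

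In (a) and (b), the learner knows the class. In (c), it may label its NTP examples arbitrarily, and it receives the entire table of each returned model. The proof is in Appendix C.

For large $T$, optimizing $m$ with $q=1$ turns (b) and (c) into the lower bound
$$n_{\rm query}=\Omega\Big(d\,2^{\sqrt{2\log T}}\big/\sqrt{\log T}\Big).\tag{2}$$
Thus the overhead in (1) cannot be made polylogarithmic.

### 4.2 Consequences

We fix $\varepsilon=\delta=1/4$ in the two corollaries and take $T$ sufficiently large. Their proofs are in Appendix D.

**Corollary 3 (Rounds versus queries).** *There is a constant $r_0$ such that, for $r_0\le r\le2^{\sqrt{\log T}}$, the optimal query complexity with $r$ rounds is $T^{\Theta(1/\log r)}$ in the worst case over classes with $d_G\le1$.*

For small state spaces, a standard counting argument gives a much better upper bound if computation is ignored.

**Proposition 4.** *Any $\pi\in\Pi$ that fits the terminal states of*
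$$O\big((d_N\log(T|S|/\varepsilon)+\log(1/\delta))/\varepsilon\big)$$
*instances from $\rho$ has error at most $\varepsilon$, with probability at least $1-\delta$.*

In particular, the $\Omega(dT)$ lower bound for end-to-end learning quoted by Rajaraman et al. requires exponentially many states. Theorem 2 shows that, over a very wide range, intermediate queries cannot substantially improve on Proposition 4.

**Corollary 5 (State size).** *Let $Q$ be the optimal query complexity in the worst case over classes with $d_N\le d$ on $|S|$ states. If $|S|\ge\max\{T,d^2\}$ and $\log|S|\le2^{\sqrt{2\log T}}$, then*
$$\Omega\left(\frac{d\log|S|}{(\log\log|S|)^2}\right)\le Q\le O(d\log|S|).$$

These results answer the question in Section 6.2.1 of Rajaraman et al. Without a bound on $|S|$, there is a statistical barrier to polylogarithmic query complexity. With polynomially many states there is none, but Theorem 2(c) gives a barrier for reductions to next-token prediction.

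## 5 Overview of Analysis Techniques

**Resampling at every scale.** Steps 3–5 of Learn$_h$ are a variant of Schapire's (1990) majority of three. They turn error $\eta$ into $O(\eta^2)$, which pays for composing $\Theta(1/\eta)$ pieces. Cutting would multiply the number of blocks by $L$ at each scale, so we first resample a small list. The model is determined by $B_hn_0$ single transitions, and sample compression (Littlestone and Warmuth, 1986) transfers its guarantee from the list to the input distribution. This replaces the inverted sampling of AutoLearn. Alternating between a subsample and its violators is reminiscent of Clarkson (1995).

**Charging failures to whole instances.** Misspecified transitions can dominate a distribution deep in the recursion. When they do, a random transition has a misspecified owner with probability about $1/2$ or more. We discard that owner at all scales at once. Each owner can be discarded only once, so the total loss is about $2\,\mathrm{opt}$, regardless of depth. Removing data when boosting stalls is an idea also used by Filmus, Mehalel and Moran (2022) in distributed classification.

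**Hiding the informative steps.** A state of the hard automaton holds a prefix of a secret, whose length is measured by its *rank*. One valid high-rank state reveals all transitions among lower ranks, which keeps the dimension at one. The automaton repeatedly climbs and forgets, and reaches high ranks only at secret times. A query therefore gains only $O(1)$ ranks on average. The answer is a sum of masks collected along the run. These masks prevent a binary search for the secret times. Most ranks need only a short random seed for their masks, which gives the nearly linear dependence on $\log|S|$.

Labels that reveal part of the hypothesis are a familiar device in multiclass learning (Daniely et al., 2015). The climbing schedule resembles Bennett's (1989) recursive pebbling.

## 6 Discussion

Three gaps remain. First, with unlimited rounds and states, the coefficient of $\sqrt{\log T}$ in the exponent of the realizable query complexity lies between $\sqrt2$ and $3.57$. Second, our lower bounds concern queries and rounds. We do not know whether polylogarithmically many samples are compatible with $2^{O(\sqrt{\log T})}$ queries for every weakly learnable class. Third, we do not know whether the factor $C>2$ can be reduced to one at comparable cost.

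## Appendix A: Additional Related Work

With complete chains of thought, the sample complexity can be independent of $T$ (Hanneke et al., 2026). Li (2026) obtains the optimal rate, and Altabaa et al. (2026) give an oracle-efficient method based on bagging. These results count whole traces, each of which costs $T$ queries in iSFT.

Doron-Arad et al. (2026) study online learning of autoregressive generators. For semiautomata, Rajaraman et al. (2026) obtain a logarithmic dependence on $T$ from a mistake-bounded online learner. The classes in Theorem 2(c) have mistake bound at most $d\log T$, by halving. Hence that guarantee cannot in general be obtained from an efficient use of NTP. Wu (2026) proves a related separation between halving and ERM oracles in transductive online learning, also by recursively composing hard instances. That model has no queries for intermediate states.

## Appendix B: Analysis of PoolLearn: Proof of Theorem 1

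We sort the input of NTP in a fixed order. For Base, we sort the input and then shuffle it uniformly, which preserves the law of an i.i.d. sample. Each output of Step is then a function of a *multiset* of $n_0$ labeled transitions and, in plain mode, an independent random seed.

Each statement about a subroutine below is conditional on everything that precedes its call.

### B.1 Boosting and Compression

In both modes,
$$\mathbb E\,\mathrm{err}_\mu(\text{Step}(\mu))\le\tfrac12-\gamma.\tag{3}$$
In plain mode, the expectation is at most $\frac14+\frac1{12}$. In robust mode, the return condition enforces the bound. The loop terminates because each unsuccessful iteration discards a live owner.

**Lemma 6 (Boosting).** *If $\mathbb E\,\mathrm{err}_\nu(\mathcal A(\nu))\le\frac12-\gamma$ for every $\nu$, then the output of Boost$(\mathcal A,\mu,\lambda)$ has $\mathbb E\,\mathrm{err}_\mu\le\lambda$.*

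**Proof.** We use the potential argument of Freund and Schapire (1997). Let $W_j$ be the total unnormalized weight after $j$ calls. Then $W_0\le1$, and discarding only removes weight, so
$$W_j\le W_{j-1}\big(1+(\omega-1)\,\mathrm{err}_{\mu_j}(f_j)\big).$$
Thus $\mathbb EW_k\le(1+2\gamma)^k$ for $k=k(\lambda)$. A live block mislabeled by the plurality is mislabeled by at least $k/2$ voters. The expected error is therefore at most
$$(1+2\gamma)^k\omega^{-k/2}=(1-4\gamma^2)^{k/2}\le\lambda.\qquad∎$$

**Lemma 7 (Compression).** *Let $\lambda\in(0,1]$ and let $x_1,\dots,x_s$ be i.i.d. from $\mu$, where $s\ge\mathsf N(B,b,\lambda)$. Suppose that $f$ is a fixed function of $B$ outputs of Step, all trained on transitions from the true runs of $x_1,\dots,x_s$. Suppose also that the final set of live owners is one of $2^b$ sets fixed in advance. Let $\widehat{\mathrm{err}}(f)$ be the fraction of the $x_i$ that are live and mislabeled. Then*
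$$\mathbb E\,\mathrm{err}_\mu(f)\le2\big(\mathbb E\,\widehat{\mathrm{err}}(f)+\lambda\big),$$
*and, with probability at least $1-\delta'$,*
$$(1-\gamma)\,\mathrm{err}_\mu(f)\le\widehat{\mathrm{err}}(f)+\lambda+\frac{\ln(1/\delta')}{\gamma s}.$$

**Proof.** Condition on the $B$ seeds. A *description* consists of a live set and $B$ multisets, each of $n_0$ positions in $[s]\times[T]$. A position beyond the end of a block refers to its last transition. Each description defines a model and a loss, and some description defines the actual output.

The number $\Gamma$ of descriptions is at most $2^b(6sT/n_0)^{Bn_0}$. Apply $\ln y\le y$ to $y=\gamma\lambda s/(2Bn_0)$. This gives
$$\ln\Gamma\le b+Bn_0\ln\frac{12TB}{\gamma\lambda}+\frac{\gamma\lambda s}2\le\gamma\lambda s.$$

Fix a description, with true and empirical errors $R$ and $\widehat R$. It refers to at most $Bn_0\le\gamma s/2$ sample points. Conditional on those points, the losses on the others are independent Bernoulli variables of mean $R$. Since $(1-e^{-\gamma})(1-\gamma/2)\ge\gamma(1-\gamma)$, we get
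$$\mathbb E\exp\big(\gamma s[(1-\gamma)R-\widehat R]\big)\le1.$$
Summing over descriptions yields
$$\mathbb E\exp\Big(\gamma s\big[(1-\gamma)\,\mathrm{err}_\mu(f)-\widehat{\mathrm{err}}(f)-\lambda\big]\Big)\le1.$$
Jensen's inequality gives the first claim, and Markov's inequality gives the second. ∎

### B.2 The Recursion

**Lemma 8 (One scale).** *The output of Learn$_h(\mu)$ is a fixed function of $B_h$ outputs of Step. It satisfies $\mathbb E\,\mathrm{err}_\mu\le\eta$.*

**Proof.** The first claim follows from the recursion. We prove the second by induction. For $h=0$, use (3) and Lemma 6.

For $h\ge1$, put
$$e_1=\nu(E),\quad e_2=\mathrm{err}_\nu(f_2),\quad e_2'=\mathrm{err}_{\nu(\cdot\mid E)}(f_2),\quad e_3=\mathrm{err}_{\nu(\cdot\mid D)}(f_3).$$
By induction, $\mathbb Ee_1\le\eta$. Conditional on the first call, $\mathbb E[e_2+e_2']\le2\eta$. Conditional on the first two calls, $\mathbb Ee_3\le\eta$.

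If the plurality mislabels a live piece, then either $f_1$ and $f_2$ both mislabel it, or it lies in $D$ and $f_3$ mislabels it. The live set only shrinks, and $\nu(D)\le e_1+e_2$. So the expected error of the plurality under $\nu$ is at most
$$\mathbb E[e_1e_2']+\mathbb E[(e_1+e_2)e_3]\le2\eta^2+3\eta^2.$$

The composed model is correct on a block whenever the plurality is correct on all its pieces. There are at most $Ln_h$ pieces. Hence $\mathbb E\,\widehat{\mathrm{err}}\le5L\eta^2=\eta/4$ on the $n_h$ sampled blocks.

All training transitions lie on the true runs of these blocks. There is one possible live set in plain mode, and there are at most $2^n$ in robust mode. Lemma 7 with $\lambda=\eta/4$ completes the proof. ∎

### B.3 The Number of Discarded Instances

Fix $\pi^\circ\in\Pi$ whose chain-of-thought error is $p\le\mathrm{opt}+\lambda_0$. Call a pool instance *dirty* if $\pi^\circ$ does not reproduce its whole chain of thought. Let $\widehat p\,n$ be the number of dirty instances.

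**Lemma 9.** *Conditional on the pool, one top-level copy of Boost in robust mode discards at most $B+\widehat p\,n/\kappa$ owners in expectation, where $\kappa=\frac12-2\gamma$.*

**Proof.** Call an iteration of Step *light* if dirty owners have $\mu'$-mass at most $\kappa$. The function $\pi^\circ$ is correct on every transition whose owner is not dirty. By the choice of $n_0$, a light iteration therefore returns with conditional probability at least $1/2$. There are $B$ returns in total, so the expected number of discards in light iterations is at most $B$.

Every other discard removes a dirty owner with conditional probability greater than $\kappa$. At most $\widehat p\,n$ dirty owners can be removed, so the expected number of these discards is at most $\widehat p\,n/\kappa$. ∎

### B.4 Proof of Theorem 1

**Accuracy.** Consider robust mode. We now count mistakes on all pool instances, including discarded ones. We have $B/n\le\lambda_0$. By Lemmas 6, 8 and 9, the expected pool error of one copy, conditional on the pool, is at most $\widehat p/\kappa+2\lambda_0$.

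Each of the following holds with probability at least $1-\delta/3$.

1. Some copy has pool error at most $(1+\gamma)(\widehat p/\kappa+2\lambda_0)$. Indeed, by Markov's inequality and conditional independence, all copies exceed this with probability at most $(1+\gamma)^{-J}\le\delta/3$.
2. We have $\widehat p\le(1+\gamma)p+\lambda_0$. This follows from $\mathbb Ee^{\gamma n\widehat p}\le e^{\gamma(1+\gamma)np}$.
3. For every copy, $(1-\gamma)$ times its error under $\rho$ is at most its pool error plus $2\lambda_0$. To see this, apply Lemma 7 with $\delta'=\delta/(3J)$ and $b=0$, treating all instances as live.

Since $\gamma\le1/10$, these combine to give error at most
$$\frac{2(1+\gamma)^2}{(1-\gamma)(1-4\gamma)}\,\mathrm{opt}+14\lambda_0.$$
The coefficient of $\mathrm{opt}$ is at most $C$ for sufficiently small $\gamma$. In plain mode nothing is discarded, and the same argument applies with the terms involving $\widehat p$ omitted.

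**Samples.** We have $k(\eta)=O(\log T)$, $k(\lambda_0)=O(\log(1/\varepsilon))$ and $3^H\le T^4$. Substitution in the definition of $n$ gives the stated bound.

**Queries and rounds.** A call to Learn$_H$ contains $3^{H-h}$ calls at level $h$. For $h\ge1$, each uses one round of at most $Ln_h$ queries, where $n_h=O(L(b+B_hn_0\log T))$. Level zero makes no queries. Since $Hk(\eta)=O(\log T)$ and $L\le2T^{1/H}$, the call uses fewer than $3^H$ rounds and
$$O\big(3^HT^{2/H}(b+n_0\log^2T)\big)$$
queries. Each of the $J$ parallel copies makes $k(\lambda_0)$ such calls. Taking $b=0$ gives the bound in (b).

In robust mode, $b=n$ and $B_hn_0\log T=O(n)$. Thus $n_h=O(Ln)$, which gives the bound in (a).

**Computation.** There are at most $J(B+n)$ training calls. Evaluating any constructed model takes at most $BT$ evaluations of trained transition functions. All distributions have polynomial support size. ∎

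## Appendix C: The Lower Bounds: Proof of Theorem 2

Notation introduced in this appendix is local to it. For parts (b) and (c), we may take $q=1$.

### C.1 The Rank Process

Put $K=2^m$. For $j\ge1$, let $2^{v(j)}$ be the largest power of two dividing $j$, and let $p(j)=j-2^{v(j)}$. For $0\le i<m$, define
$$\ell_i=128mq2^i,\qquad N_0=1,\qquad N_{i+1}=2\ell_iN_i.$$
Then $N:=N_m\le T$.

A time $0\le t<N$ has digits $t_i=\lfloor t/N_i\rfloor\bmod2\ell_i$. An *$i$-window* is an interval of $2N_i$ times that starts at a multiple of $2N_i$. The number $u_i(t)=\lfloor t_i/2\rfloor$ is constant on an $i$-window. The digit $t_i$ is even on its first half and odd on its second half. A rank $b<K$ is *awake* at time $t$ if $b=0$ or $t_{v(b)}$ is odd.

Fix *locks* $c_j\in\{0,\dots,\ell_{v(j)}-1\}$ for $1\le j<K$. A *node* is a pair $(t,r)$ with time $0\le t\le N$ and rank $0\le r<K$. For $t<N$, its successor $(t+1,r')$ is defined in two stages.

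1. **Clear.** For every $i<m$ such that $t$ starts an $i$-window, set bit $i$ of $r$ to zero. These bits form an initial segment of $0,1,\dots,m-1$. Call the result $r^-$.
2. **Attempt $j=r^-+1$.** The attempt succeeds if $j<K$, $t_{v(j)}=2c_j$, and $p(j)$ is awake. Put $r'=j$ if it succeeds, and $r'=r^-$ otherwise.

The *path* from a node follows successors until time $N$. Along a path, the rank rises by at most one per step.

**Observation (Waiting).** Suppose an attempt on $j$ succeeds. This happens in the first half of a $v(j)$-window. No bit at position $v(j)$ or above is cleared during the rest of that window. If the first half has any remaining steps, then $j$ is even, and attempts on $j+1$ fail because $p(j+1)=j$ is not awake. So the rank stays at $j$ until the midpoint of the window. At the midpoint, $r^-=j$ and $j$ is awake.

**Lemma 10 (Climbing).** *Let $0\le i\le m$, and let $t<N$ be a multiple of $N_i$. Suppose that at time $t$ a path has $r^-=b$, where $b$ is awake and divisible by $2^i$. Then the path attempts $b+2^i$ during $[t,t+N_i)$.*

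**Proof.** The case $i=0$ is immediate. Assume the claim for $i$ and the hypothesis for $i+1$. Put $j=b+2^i$ and $t^*=t+2c_jN_i$.

The rank $b$ is awake throughout $[t,t+N_{i+1})$. After time $t$, only bits $0,\dots,i$ are cleared in this interval. Attempts on $j$ fail before $t^*$, so the rank stays in $[b,j)$ until then. Hence $r^-=b$ at time $t^*$.

By induction, the path attempts $j$ during $[t^*,t^*+N_i)$, and this attempt succeeds. By the waiting observation, the induction hypothesis applies again at time $t^*+N_i$ with rank $j$. It gives an attempt on $j+2^i$. ∎

In particular, the path from $(0,0)$ visits every rank before time $N$.

For $0\le R<K$, define the *frontier*
$$F(R)=\{1\le j<K:\ p(j)\le R<j\}.$$
The *$R$-capped path* is defined like the path, except that attempts on ranks above $R$ always fail. From a node of rank at most $R$, it depends only on $c_1,\dots,c_R$.

**Lemma 11 (Capping).** *Run the path and the $R$-capped path from the same node of rank at most $R$, with the last step taken at time $t$. If $u_{v(j)}(t)\ne c_j$ for all $j\in F(R)$, then they end at the same node.*

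**Proof.** Let $r$ and $\tilde r$ be the true and capped ranks after the step at time $t$. We show by induction that either $r=\tilde r$, or some $j\in F(R)$ satisfies
$$u_{v(j)}(t)=c_j,\qquad p(j)\le\tilde r\le R<j\le r<j+2^{v(j)}.\tag{4}$$
Equal ranks can separate only through a successful attempt on $R+1$. Then (4) holds with $j=R+1$.

Suppose (4) holds, put $i=v(j)$, and consider the next step. If bit $i$ is cleared, the two ranks become equal before the attempt, and the preceding case applies.

Otherwise $u_i$ is unchanged, and clearing preserves the inequalities. The attempts also preserve them, unless the true rank reaches $j'=j+2^i$. In that case $v(j')>i$, so $p(j')\le p(j)$ and $j'\in F(R)$. Since the attempt succeeded, (4) holds with $j'$. ∎

### C.2 The Hard Classes

Let $A$ be a set of $8qK$ identifiers, and let $V=\mathbb F_2^6$. For $1\le j<K$, let $j^\circ$ be the even member of $\{j,j+1\}$, and put
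$$\Delta_j=2q\,2^{v(j^\circ)}+1,\qquad\epsilon_j=\tfrac14|V|^{-\Delta_j}.$$

We use small-bias spaces (Naor and Naor, 1993; Alon et al., 1992). For every $D$ and $\epsilon\in(0,1)$, there is a multiset $Z\subseteq\mathbb F_2^D$ of size $O((D/\epsilon)^2)$ such that $|\mathbb E_{z\in Z}(-1)^{\phi(z)}|\le\epsilon$ for every nonzero linear functional $\phi$. Fix such a multiset $Z_j$ of functions $A\times\{0,\dots,N-1\}\to V$, with bias $\epsilon_j$. Let $Z_0=\{0\}$.

A *secret* is $\theta=(\theta_0,\dots,\theta_{K-1})$, where
$$\theta_r=(z_r,c_{r+1},\sigma_r).$$
Here $z_r\in Z_r$ is a *mask* and $\sigma_r\in[P]$ is a *password*. The entry $c_K$ is empty. We take $P=32(qK+2M)$, with $M=0$ in parts (a) and (b). In the proof, all components of $\theta$ are independent and uniform.

The *valid token* $\tau_r$ of rank $r$ is the prefix $(\theta_0,\dots,\theta_r)$ in parts (a) and (b). In part (c), it is the pair $(r,\sigma_r)$.

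The states are a sink $\bot$ and all tuples $(a,t,\tau,y)$, where $a\in A$, $0\le t\le N$, $y\in V$, and $\tau$ is a token of some secret. The transition function $\pi_\theta$ fixes $\bot$ and all states with $t=N$. For $t<N$, it sends a state with an invalid token to $\bot$, and otherwise acts by
$$\pi_\theta(a,t,\tau_r,y)=\big(a,\ t+1,\ \tau_{r'},\ y+z_r(a,t)\big),$$
where $(t+1,r')$ is the successor of $(t,r)$. The target is $\pi_\theta$. The distribution $\rho$ has start state $(a,0,\tau_0,0)$ with $a$ uniform in $A$.

**The class for (a) and (b).** Let $\Pi$ consist of all the functions $\pi_\theta$.

Call the set of secrets extending a given prefix a *cylinder*. A state with token $\tau$ and time $t<N$ already specifies the mask and the next rank that apply if $\tau$ is valid. So for all states $s,s'$, the set $\{\theta:\pi_\theta(s)=s'\}$ is empty, everything, a cylinder, or the complement of a cylinder. Any two cylinders are nested or disjoint. Hence no two of these sets realize all four membership patterns, and $d_G\le1$.

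Since $\sum_{1\le j<K}2^{v(j)}=mK/2$, we have $\sum_j\Delta_j=O(qmK)$. Also, $\log(|A|NP)=O(qm^2)$. Therefore $\log|S|=O(qm^2K)$.

**The class for (c).** Let $\Pi_\theta=\{\pi^0,\dots,\pi^{K-1}\}$. The function $\pi^R$ agrees with $\pi_\theta$, except that it outputs $\bot$ on the displayed transitions with $\max\{r,r'\}>R$. Thus $\pi^{K-1}=\pi_\theta$, and the table of $\pi^R$ is determined by $\theta_0,\dots,\theta_R$.

Each set $\{R:\pi^R(s)=s'\}$ is an initial or final segment, so $d_G\le1$. The number of states is $O(|A|NKP)=O(MT^4)$. The NTP oracle returns the minimizer of smallest index.

### C.3 A Referee That Simulates the Interaction

From now on, nodes carry an identifier, which is constant along paths. Let $G(a,t,r)$ be the sum of $z_{r'}(a,t')$ over all nodes $(t',r')$ with $t'<N$ on the path from $(t,r)$. A run adds $G(\text{start})+G(\text{end})$ to $y$. In particular, the correct answer for identifier $a$ contains $G(a,0,0)$.

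Fix the learner's random coins. A referee maintains a *level* $R$, initially zero, and has revealed $\theta_0,\dots,\theta_R$. It treats every submitted token other than $\tau_0,\dots,\tau_R$ as invalid.

Queries that start at $\bot$, at time $N$, or with a token treated as invalid are answered directly. Every other query specifies a start node of rank at most $R$ and a time $t<N$ for its last effective step. The referee handles a round as follows.

1. **Raise.** For every $j\in F(R+1)$ and every last-step time $t$ in the round, test whether $u_{v(j)}(t)=c_j$. Then reveal $\theta_{R+1}$ and increment $R$. The raise is *lucky* if some test is positive.
2. If $R=K-1$, stop and declare that the learner *wins*. Otherwise, if the raise was lucky, raise again.
3. Find the end node of each query from its $R$-capped path, using Lemma 11. *Mark* the start and end nodes, and reveal $G$ at both. This determines the answers.

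In part (c), the referee answers an NTP call with the smallest-index minimizer among $\pi^0,\dots,\pi^R$. This is the true answer if no input or label contains a valid token of rank above $R$. Indeed, a later model can then differ from $\pi^R$ on an example only by outputting $\tau_{R+1}$, which is a mistake.

So, until a win, the simulation agrees with the real interaction unless the learner submits a valid token of rank above the current level. The simulated history is independent of the unrevealed passwords. With at most $K/4$ rounds, such a forgery therefore has probability at most
$$\frac{qK/4+2M}{P}\le\frac1{32}.\tag{5}$$

### C.4 The Masks Hide the Locks

Fix a history at level $R\le K-2$, and fix locks consistent with the revealed locks and test outcomes. Let $X$ be the set of marked nodes, optionally with one additional node of rank zero. All nodes in $X$ have rank at most $R$.

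For $j>R$, the *$j$-exit* of a node is the first node of rank $j$ and time less than $N$ on its path, if there is one. Let $E_j$ be the set of $j$-exits of nodes in $X$. Put $e_j=|E_j|$, with $E_K=\emptyset$.

**Lemma 12 (Few paths merge at each rank).** *For $R<j<K$, we have $e_j-e_{j+1}\le\Delta_j$.*

**Proof.** Put $b=p(j^\circ)$, so that $b<j$. Call a node of $X$ *young* if its rank is at least $b$, and *old* otherwise.

A young marked node was marked at a level in $[b,j^\circ)$. Distinct rounds end at distinct levels, and each marks at most $2q$ nodes. Including the optional node, there are at most $\Delta_j$ young nodes.

It remains to show that the old nodes have at least as many distinct $(j+1)$-exits as $j$-exits. We may assume $b>0$. Then $v(b)>v(j^\circ)\ge1$, and so $j+1<b+2^{v(b)}$.

An old node with a $j$-exit first reaches rank $b$ by a successful attempt. Its path then waits at rank $b$ until the midpoint of that $v(b)$-window. By Lemma 10, it first visits both $j$ and $j+1$ in the second half of the window. Its $(j+1)$-exit therefore exists and determines the identifier and the window. These determine its $j$-exit. ∎

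**Lemma 13 (Near uniformity).** *Fix also $z_0,\dots,z_R$, and draw the other masks from their original distributions. For every $g:E_{R+1}\to V$,*
$$\tfrac23\,|V|^{-e_{R+1}}\le\Pr\big[G=g\text{ on }E_{R+1}\big]\le\tfrac43\,|V|^{-e_{R+1}}.$$

**Proof.** For $\alpha\in V^{E_{R+1}}$, write $\langle\alpha,G\rangle=\sum_x\langle\alpha_x,G(x)\rangle\in\mathbb F_2$. By Fourier inversion, it suffices to prove
$$\sum_{\alpha\ne0}\big|\mathbb E(-1)^{\langle\alpha,G\rangle}\big|\le\tfrac13.$$

Define $\alpha^{(j)}\in V^{E_j}$ by moving each coefficient $\alpha_x$ to the $j$-exit of $x$. Coefficients that meet are added, and those without an exit are dropped. The map $\alpha\mapsto\alpha^{(j)}$ is linear and surjective. If $\alpha^{(j)}=0$, then $\alpha^{(j+1)}=0$.

The part of $\langle\alpha,G\rangle$ involving $z_j$ is
$$\sum_{x\in E_j}\Big\langle\alpha^{(j)}_x,\ \sum_{(a,t,j)\text{ on the path from }x,\ t<N}z_j(a,t)\Big\rangle.$$
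If $\alpha^{(j)}\ne0$, this linear functional is nonzero. Indeed, an earliest node in the support of $\alpha^{(j)}$ lies on the path of no other node in that support.

For $\alpha\ne0$, let $j$ be the largest index with $\alpha^{(j)}\ne0$. Independence of the masks gives $|\mathbb E(-1)^{\langle\alpha,G\rangle}|\le\prod_{i=R+1}^j\epsilon_i$. At most $|V|^{e_{R+1}-e_{j+1}}$ vectors $\alpha$ have this value of $j$, because they satisfy $\alpha^{(j+1)}=0$. By Lemma 12, the required sum is at most
$$\sum_{j=R+1}^{K-1}\ \prod_{i=R+1}^j\epsilon_i|V|^{e_i-e_{i+1}}\le\sum_{s\ge1}4^{-s}=\tfrac13.\qquad∎$$

**Lemma 14 (Posterior).** *Condition on a history of positive probability at level $R\le K-2$.*

*(i) Every event concerning the locks has at most twice its probability under the uniform distribution on lock vectors consistent with the revealed locks and test outcomes.*

*(ii) If no marked node has identifier $a$, then $G(a,0,0)$ takes any given value with probability at most $1/32$.*

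**Proof.** The learner is deterministic, so the history occurs exactly when all the facts recorded in it are true. The path from a marked node to its $(R+1)$-exit, or to time $N$ if it has none, is determined by the revealed locks $c_1,\dots,c_{R+1}$. The masks collected before that point are also revealed.

Consequently, the history determines $E_{R+1}$. Its recorded values of $G$ are equivalent to a condition "$G=g$ on $E_{R+1}$", where the history also determines $g$. By Lemma 13, the likelihood of the history varies by a factor of at most two over consistent lock vectors. This proves (i).

For (ii), add $(a,0,0)$ to $X$. It has an $(R+1)$-exit by Lemma 10. This exit is new, because its identifier is new, and $G(a,0,0)$ is a known quantity plus the value of $G$ there. Apply Lemma 13 with and without the added node. For each consistent lock vector, the conditional probability of any value is at most $2/|V|=1/32$. ∎

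### C.5 Proof of Theorem 2

**The learner rarely wins.** Fix $j$ and put $i=v(j)$. The index $j$ belongs to $F(R)$ for exactly $2^i$ values of $R$. Thus $c_j$ is tested in at most $2^i$ raises, each time against at most $q$ values. It has not been revealed at the time of any of these tests.

Until a test of $c_j$ is positive, at most $q2^i$ of its values have been excluded. By Lemma 14(i), the probability that some test of $c_j$ is ever positive is at most
$$2^i\cdot\frac{2q}{\ell_i-q2^i}\le\frac{4q2^i}{\ell_i}=\frac1{32m}.$$
This lock can make at most $2^i$ raises lucky. So the expected number of lucky raises is at most
$$\frac1{32m}\sum_{1\le j<K}2^{v(j)}=\frac K{64}.$$

Each round has at most one unlucky raise. Winning within $K/4$ rounds requires at least $K-1-K/4\ge K/2$ lucky raises. By Markov's inequality, this has probability at most $1/32$.

**Prediction.** At most $qK/4=|A|/32$ identifiers are marked. If the learner does not win, Lemma 14(ii) bounds its chance of predicting correctly on any other identifier by $1/32$. Add the probability of a win and the forgery probability (5). The expected accuracy in the real interaction, averaged over the secret and the learner's coins, is then at most $1/8$.

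A learner that does not fail has expected accuracy at least $1/4$ for every secret. This proves (a). The bound $1/8$ also holds for the class $\Pi_\theta$ with its oracle.

**Direct sums.** For (b) and (c), take $d$ disjoint copies of the state space with independent secrets. Use the product class and the uniform mixture of the $d$ instance distributions. In (c), NTP acts separately on each copy. A shattered set contains at most one example from each copy, so $d_G\le d$. The stated size bounds follow from Section C.2.

Suppose the learner makes at most $dK/64$ queries. A uniformly random copy receives more than $K/4$ of them with probability at most $1/16$. For each fixed copy, we obtain a single-copy learner by simulating the other copies and stopping before this limit is exceeded. Its expected accuracy is at most $1/8$.

The overall expected accuracy is therefore at most $\frac18+\frac1{16}<\frac14$. This proves (b) and (c). ∎

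## Appendix D: Proofs of Auxiliary Results

### D.1 Proof of Equation (2)

Put $x=\sqrt{2\log T}$ and $m^*=\lfloor x-\log(256x)\rfloor$. Every integer $2\le m\le m^*$ satisfies $(m+\log(256m))^2\le2\log T$. This implies the hypothesis of Theorem 2 with $q=1$. Finally, $2^{m^*}\ge2^x/(512x)$. ∎

### D.2 Proof of Corollary 3

For the upper bound, use Theorem 1(b) with $H=\lfloor\log_3(r/C_0)\rfloor$, where $C_0$ is the constant in its bound on rounds. It makes $O(rT^{2/H}\log^2T)$ queries. This is $T^{O(1/\log r)}$ in the stated range.

For the lower bound, take $m=\lceil\log r\rceil+2$ and $q=\lfloor T^{1/(3m)}\rfloor$. Since $m\le\sqrt{\log T}+3$,
$$m\log(256mq)+m^2/2\le(5/6+o(1))\log T.$$
By Theorem 2(a), a successful learner with $r$ rounds needs more than $T^{1/(3\log r+9)}$ queries. ∎

### D.3 Proof of Proposition 4

Write $d=d_N$. Any $2n$ instances contain at most $2nT$ distinct letters. The predictions of $\pi$ on them are determined by its restriction to at most $2nT|S|$ state-letter pairs.

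On $D$ points, a class of Natarajan dimension $d$ with labels in $S$ has at most $\sum_{i\le d}\binom Di|S|^{2i}$ restrictions (Haussler and Long, 1995). For $n\ge d$, the sets $\{x:\pi_T(x)\ne\pi^\star_T(x)\}$ therefore have growth function
$$\Gamma(2n)\le(2enT|S|^3/d)^d.$$

For $n\ge8/\varepsilon$, the probability that one of these sets has measure above $\varepsilon$ and misses $n$ i.i.d. samples is at most $2\Gamma(2n)2^{-\varepsilon n/2}$ (Blumer et al., 1989). This is at most $\delta$ for the stated sample size. ∎

### D.4 Proof of Corollary 5

The upper bound is Proposition 4, since $|S|\ge T$.

For the lower bound, let $C_1$ be the constant in the state-size bound of Theorem 2(b). Take the largest $m\le m^*$ with $C_1m^22^m\le\frac12\log|S|$. Since $d^2\le|S|$, the resulting class has at most $|S|$ states. Pad it with states that every model fixes. We obtain
$$Q=\Omega\left(d\cdot\min\left\{\frac{\log|S|}{(\log\log|S|)^2},\ \frac{2^{\sqrt{2\log T}}}{\sqrt{\log T}}\right\}\right).$$
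In the stated range, the first term of the minimum is at most a constant times the second. ∎
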